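\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\SW{\mathrm{SW}}

\title{The Distortion Exponent of Sliced Wasserstein Distances\\ and Sorting Embeddings, via Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two clouds of $n$ points are commonly compared by projecting them on lines and sorting. This gives the sliced Wasserstein distance and, with finitely many lines, the sorting embedding of permutation-invariant learning. Dym, Wellershoff, Tsoukanis, Freeman and Balan showed that the best distortion of a sorting embedding lies between $\Omega(\sqrt n)$ and $O(n^2)$, which left its exponent open. We prove that the exponent is $1/2$. In each fixed dimension, the $2$-Wasserstein distance between $n$-point clouds is at most $O(\sqrt n\log^3 n)$ times its sliced version. Uniformly over the dimension, polynomially many random lines give distortion $n^{1/2+o(1)}$. More generally, the sliced distance of order $p$ has worst-case distortion $n^{\max(1/p,\,1-1/p)+o(1)}$. The proof uses the Fourier factorization of Gaussian smoothed slices at all noise levels. From it we build nearly balanced partitions of space, and from these a matching.
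\end{abstract}

\section{Introduction}

Optimal transport on the line reduces to sorting. The sliced Wasserstein distance $\SW_p$ takes advantage of this by averaging transport costs over one-dimensional projections \cite{rabin,bonnotte}. With finitely many projections, the sorted values form a permutation-invariant Euclidean representation of a point cloud. This \emph{sorting embedding} was proposed for learning on graphs by Balan, Haghani and Singh \cite{balan}. They proved that it is bi-Lipschitz whenever it is injective. For $n$ points in $\R^d$, $2nd+1$ generic projections make it injective \cite{dymgortler}.

How much of the Wasserstein distance $W_p$ is lost by slicing? For general measures with bounded support there are H\"older comparisons \cite{bonnotte,carlier}, but no Lipschitz one. For $n$-point clouds the loss is a finite factor, the \emph{distortion}, and the question is how it grows with $n$. Carri\`ere, Cuturi and Oudot \cite{carriere} obtained a quadratic bound for $p=1$ in the plane. Doss, Wu, Yang and Zhou \cite{doss} obtained a quadratic bound for the max-sliced distance. Dym, Wellershoff, Tsoukanis, Freeman and Balan \cite{dym} constructed sorting embeddings with distortion $O(n^2)$ in every dimension, and proved that every sorting embedding has distortion $\Omega(\sqrt n)$. These are the best bounds we know of.

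We close the gap in the exponent. The distortion of $\SW_2$, and that of the best sorting embedding, is $n^{1/2+o(1)}$ uniformly in $d\ge2$. In fixed dimension the upper and lower bounds differ only by logarithms. We also determine the dimension-free exponent for every order $p$.

Our starting point is the work of Rakotomamonjy, Alaya, Berar and Gasso \cite{rabg} on Gaussian smoothed sliced divergences. To show that these divergences separate measures, they factor the Fourier transform of a smoothed slice into a Gaussian and the Fourier transform of the measure along a ray. They also compare different noise levels. They do not consider distortion. We apply their factorization to each pair of points matched by sorting. This bounds the mass that flows through a random flat face as the noise level changes. Integrating over the noise level bounds the imbalance between the two clouds in a random polytope. The imbalance is an integer, so it usually vanishes when its mean absolute value is small. This yields partitions with small total imbalance, and then a matching.

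Several other ingredients have known origins. Fourier estimates averaged over rigid motions come from discrepancy theory \cite{beckchen,bct}. Heat smoothing \cite{ast} and multiscale partitions \cite{dereich} are standard in matching problems. Our matching lemma is a discrete relative of the comparison between $W_2$ and a weighted $H^{-1}$ norm \cite{peyre}. Random projection to a fixed dimension is analyzed in \cite{matousek}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:theory} contains the upper bounds and Section \ref{sec:examples} the matching examples. Section \ref{sec:conclusion} states what remains open. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Throughout, $n,d\ge2$ and $p\in[1,\infty)$. An \emph{$n$-point cloud} is a measure $\frac1n\sum_{j=1}^n\delta_{x_j}$ on $\R^d$, with repetitions allowed. We write $|\cdot|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ around the origin. In expectations, $u$ is uniform on $\mathbb S^{d-1}$, $g$ is a standard Gaussian vector, and $O$ is a uniform orthogonal matrix. The Fourier transform is $\widehat\omega(\xi)=\int e^{-\mathrm i\langle\xi,x\rangle}d\omega(x)$. The centered Gaussian law with covariance $\sigma^2\mathrm{Id}$ is $\cN_\sigma$. Constants $c,C>0$ may change from line to line.

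Given two clouds $\mu,\nu$, we label their $2n$ points $(z_i)_{i\in I}$. We set $\epsilon_i=1$ for the points of $\mu$ and $\epsilon_i=-1$ for those of $\nu$, and define
\[
\omega=n(\mu-\nu)=\sum_{i\in I}\epsilon_i\delta_{z_i}.
\]
For $T\subset I$ we write $\omega(T)=\sum_{i\in T}\epsilon_i$. The diameter of $T$ is that of $\{z_i:i\in T\}$.

\paragraph{Sliced Wasserstein Distance.}
For clouds with points $(x_j)$ and $(y_j)$,
\[
W_p^p(\mu,\nu)=\frac1n\min_\pi\sum_j|x_j-y_{\pi(j)}|^p,
\]
where $\pi$ ranges over permutations. Let $\cR_a\mu$ be the image of $\mu$ under $x\mapsto\langle a,x\rangle$. The sliced distance is defined by $\SW_p^p(\mu,\nu)=\E_uW_p^p(\cR_u\mu,\cR_u\nu)$. With $\kappa_{p,d}^p=\E|u_1|^p$, one has $\SW_p\le\kappa_{p,d}W_p$, and equality holds for translates.

\begin{definition}
The distortion of $\SW_p$ is
\[
D_p(n,d)=\sup_{\mu\ne\nu}\frac{\kappa_{p,d}\,W_p(\mu,\nu)}{\SW_p(\mu,\nu)},
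\]
where the supremum is over $n$-point clouds in $\R^d$.
\end{definition}

Since $|g|$ and $g/|g|$ are independent,
\begin{equation}\label{eq:gauss}
\frac{\SW_p^p(\mu,\nu)}{\kappa_{p,d}^p}=\frac{\E_gW_p^p(\cR_g\mu,\cR_g\nu)}{\E|g_1|^p}.
\end{equation}
In particular, $D_p(n,d)$ is nondecreasing in $d$.

\paragraph{Sorting Embeddings.}
Keeping finitely many directions gives a map into a Euclidean space.

\begin{definition}
For $A=(a_1,\dots,a_L)\in\R^{d\times L}$, the sorting embedding $\beta_A(\mu)\in\R^{nL}$ lists, for each $l$, the numbers $\langle a_l,x_j\rangle$ in increasing order. Its distortion is the ratio between the supremum and the infimum, over $\mu\neq\nu$, of
\[
\frac{|\beta_A(\mu)-\beta_A(\nu)|}{\sqrt n\,W_2(\mu,\nu)}.
\]
\end{definition}

The supremum equals the operator norm $\|A\|$, and is again attained by translates.

\paragraph{Gaussian Smoothed Slices.}
Let $\omega_\sigma$ be the density of $\omega*\cN_\sigma$. The factorization used in the proof of Theorem 1 of \cite{rabg} reads
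\begin{equation}\label{eq:factor}
\widehat{\cR_u\omega*\cN_\sigma}(t)=e^{-\sigma^2t^2/2}\,\widehat\omega(tu)=\widehat{\omega_\sigma}(tu).
\end{equation}
For each $u$, sort the two projected clouds, breaking ties by label, and pair the points of equal rank. Let $i'=i'(u)$ be the partner of $i$, and put $\ell_i(u)=|\langle u,z_i-z_{i'}\rangle|$. Then
\begin{equation}\label{eq:ell}
\sum_{i\in I}\E_u\ell_i(u)^p=2n\,\SW_p^p(\mu,\nu).
\end{equation}
The slices enter our estimates only through the following quantity.

\begin{definition}
The sliced displacement at scale $s>0$ is
\[
\Theta(s)=\sum_{i\in I}\Big(\E_u\min\{1,\ell_i(u)/s\}^2\Big)^{1/2}.
\]
\end{definition}

\section{Theoretical Properties}\label{sec:theory}

We first state the distortion bounds. We then give the three steps that prove them, and finally pass to finitely many projections.

\subsection{Distortion}

Put $\gamma(p)=\max\{1/p,\,1-1/p\}$.

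\begin{theorem}\label{thm:fixed}
For all $n$-point clouds $\mu,\nu$ in $\R^d$,
\[
W_p(\mu,\nu)\le C_{p,d}\;n^{\gamma(p)}(\log n)^{1+4/\min\{p,2\}}\;\SW_p(\mu,\nu).
\]
\end{theorem}

The proof is at the end of Section \ref{sec:partitions}. Together with Proposition \ref{prop:circle}, it gives, for all $p\ge2$ and $d\ge2$,
\[
c_p\,n^{1-1/p}\le D_p(n,d)\le C_{p,d}\,n^{1-1/p}\log^3n .
\]
The dependence on $d$ can be removed at an arbitrarily small cost in the exponent.

\begin{theorem}\label{thm:free}
For every $\eta>0$,
\[
c_{p,\eta}\,n^{\gamma(p)-\eta}\le\sup_{d\ge2}D_p(n,d)\le C_{p,\eta}\,n^{\gamma(p)+\eta}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Propositions \ref{prop:circle} and \ref{prop:board}. For the upper bound, fix an integer $k\ge\max\{2,4/\eta\}$. Let $\Gamma$ be a $k\times d$ matrix of independent standard Gaussians.

Bounding the Gaussian density by its maximum gives $\P(|\Gamma x|<t|x|)\le t^k$. So, with probability at least $3/4$, none of the $n^2$ distances between a point of $\mu$ and a point of $\nu$ shrinks by more than a factor $(4n^2)^{1/k}$. On this event,
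\[
W_p(\mu,\nu)\le(4n^2)^{1/k}\,W_p(\Gamma_\#\mu,\Gamma_\#\nu).
\]
For a unit vector $v\in\R^k$, the vector $\Gamma^\top v$ is standard Gaussian. By Markov's inequality, with probability at least $1/2$,
\[
\SW_p^p(\Gamma_\#\mu,\Gamma_\#\nu)\le2\,\E_gW_p^p(\cR_g\mu,\cR_g\nu).
\]
Choose $\Gamma$ with both properties, apply Theorem \ref{thm:fixed} in $\R^k$, and use \eqref{eq:gauss}.
\end{proof}

\begin{remark}
The exponent $\gamma(p)$ is smallest at $p=2$, where it equals $1/2$. For $p=1$ it equals $1$.
\end{remark}

\subsection{Noise-level dependencies}

We measure a function $F(O,b)$ of a rigid motion $x\mapsto b+Ox$ by the norm
\[
\|F\|_*=\bigg(\sum_{c\in\Z^d}\Big(\E_O\int_{c+[0,1]^d}|F(O,b)|\,db\Big)^2\bigg)^{1/2}.
\]
It is at most the $L^1$ norm of $F$, and at most its $L^2$ norm, both taken with respect to $dO\,db$. The main estimate concerns the flux of $\nabla\omega_\sigma$ through a randomly placed flat face.

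\begin{lemma}\label{lem:flux}
Let $E\subset B_R\subset\R^{d-1}$ be compact and convex, let $0<\sigma\le1$, and set
\[
F_\sigma(O,b)=\int_E\big\langle Oe_d,\nabla\omega_\sigma(b+O(y,0))\big\rangle\,dy .
\]
Then $\|F_\sigma\|_*\le C_{d,R}\,\sigma^{-2}\log(2/\sigma)\,\Theta(1)$. Moreover, $\|\omega_1\|_{L^2(\R^d)}\le C_d\,\Theta(1)$.
\end{lemma}

The proof is in Appendix \ref{app:flux}. It uses \eqref{eq:factor} to split $\omega_\sigma$ into one term for each point $z_i$. That term contributes mainly when the hyperplane of the face passes near $z_i$, which is rare for a random orientation.

Integrating over the noise level removes the smoothing.

\begin{proposition}\label{prop:polytope}
Let $Q\subset B_R$ be a convex polytope with at most $m$ facets, and let $Z(O,b)=\omega(b+OQ)$. For $0<\tau\le1$,
\[
\|Z\|_*\le C_{d,R,m}\big(\log^2(2/\tau)\,\Theta(1)+n\tau\big).
\]
\end{proposition}

\begin{proof}
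If $Q$ has empty interior, then $Z=0$ almost everywhere. Otherwise put $Z_\sigma(O,b)=\int_{b+OQ}\omega_\sigma$. By convexity, the symmetric difference of $Q$ and $Q+x$ has volume at most $C|x|$. Summing over the $2n$ points gives
\[
\|Z-Z_\tau\|_*\le\|Z-Z_\tau\|_{L^1}\le Cn\tau .
\]
By Young's inequality and Lemma \ref{lem:flux}, $\|Z_1\|_*\le\mathrm{vol}(Q)\|\omega_1\|_{L^2}\le C\Theta(1)$.

Since $\partial_\sigma\omega_\sigma=\sigma\Delta\omega_\sigma$, the divergence theorem shows that $\partial_\sigma Z_\sigma$ is $\sigma$ times the sum of the fluxes of $\nabla\omega_\sigma$ through the facets. Each facet of $Q$ has the form $b_0+O_0(E\times\{0\})$, with $|b_0|\le R$, $E\subset B_R$ and outer normal $O_0e_d$. The corresponding flux is $F_\sigma(OO_0,b+Ob_0)$. Its $\|\cdot\|_*$ norm is at most $C\|F_\sigma\|_*$, because the shift $Ob_0$ is bounded and $OO_0$ is uniform. Therefore
\[
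\|Z_1-Z_\tau\|_*\le C\,\Theta(1)\int_\tau^1\log(2/\sigma)\frac{d\sigma}{\sigma}\le C\log^2(2/\tau)\,\Theta(1).\qedhere
\]
\end{proof}

\subsection{Balanced partitions and matchings}\label{sec:partitions}

For two partitions $\cP,\cP'$ of $I$, define their joint imbalance
\[
N(\cP,\cP')=\sum_{T\in\cP,\;T'\in\cP'}|\omega(T\cap T')| .
\]

\begin{proposition}\label{prop:partition}
Let $s>0$, $K\ge2$ and $s_k=2^ks$. There are partitions $\cP_1,\dots,\cP_K$ of $I$ such that the blocks of $\cP_k$ have diameter at most $2\sqrt d\,s_k$, and
\[
N(\cP_k,\cP_{k+1})\le C_d(\log n)^4\,\Theta(s_k)^2\qquad(1\le k<K).
\]
\end{proposition}

The proof, in Appendix \ref{app:partition}, uses random Voronoi cells. The Lov\'asz local lemma gives one outcome in which every imbalance is at most a constant times its mean absolute value. Proposition \ref{prop:polytope} then bounds the sum of the squared imbalances. This bounds their absolute sum too, since $|q|\le q^2$ for an integer $q$.

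These partitions are not nested. The next result, proved in Appendix \ref{app:matching}, shows that it is enough to control consecutive pairs.

\begin{proposition}\label{prop:matching}
Let $\cP_0,\dots,\cP_K$ be partitions of $I$, with $K\ge1$. Assume that $\cP_0$ consists of singletons and that $\omega(T)=0$ for all $T\in\cP_K$. Assume also that, for $1\le k\le K$, the blocks of $\cP_{k-1}$ and $\cP_k$ have diameter at most $\delta_k$, and
\[
\delta_k^p\,N(\cP_{k-1},\cP_k)\le\lambda^p .
\]
Then $n^{1/p}W_p(\mu,\nu)\le C_pK\lambda$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $S$ be any positive number with $S^p\ge n\SW_p^p(\mu,\nu)$. By \eqref{eq:ell}, the Cauchy--Schwarz inequality and H\"older's inequality,
\[
\Theta(s)^2\le4n\,(S/s)^p\quad(p\le2),\qquad\Theta(s)\le2n^{1-1/p}\,S/s\quad(p\ge2).
\]
The first bound uses $\min\{1,t\}^2\le t^p$. Set
\[
M=C_{p,d}\,n^{\gamma(p)}(\log n)^{4/\min\{p,2\}}\,S,\qquad s_k=2^kM/n,\qquad K=\lfloor\log_2n\rfloor+2 .
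\]
If $C_{p,d}$ is large enough, Proposition \ref{prop:partition} gives partitions with
\[
N(\cP_k,\cP_{k+1})\le(M/s_k)^{\min\{p,2\}} .
\]
The left side is an integer, so it vanishes when $s_k>M$. Hence it is at most $(M/s_k)^p$ for every $k$. Since $s_{K-1}>M$, every block $T$ of $\cP_K$ has $\omega(T)=0$.

Let $\cP_0$ consist of singletons. Then $s_1^pN(\cP_0,\cP_1)=2n(2M/n)^p\le2^{p+1}M^p$. So Proposition \ref{prop:matching} applies with $\delta_k=2\sqrt d\,s_k$ and $\lambda=8\sqrt d\,M$. It gives $n^{1/p}W_p\le CM\log n$, which is the claim.
\end{proof}

\subsection{Projection complexity}

A polynomial number of random directions preserves these bounds for all pairs of clouds at once.

\begin{theorem}\label{thm:projections}
There is an absolute constant $C$ with the following property. Put $D=D_2(n,d)$, let $L\ge CndD^2\log^3n$, and let $A\in\R^{d\times L}$ have independent standard Gaussian entries. With probability at least $0.9$, the distortion of $\beta_A$ is at most $CD\sqrt{\log n}$.
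\end{theorem}

The proof is in Appendix \ref{app:projections}. By Theorem \ref{thm:free}, for every $\eta>0$, $C_\eta\,d\,n^{2+\eta}$ directions give distortion at most $C_\eta\,n^{1/2+\eta}$ in every dimension. By Theorem \ref{thm:fixed}, distortion $O(\sqrt n\log^{7/2}n)$ is attainable in fixed dimension. The exponent $1/2$ in the lower bound of \cite{dym} is therefore the true one.

\section{Extremal Examples}\label{sec:examples}

\paragraph{One point moving inside a circle.}
The bound for sorting embeddings in the next statement is due to Dym et al.\ \cite{dym}, up to the constant. We include an example of the same kind, since it covers every $p$.

\begin{proposition}\label{prop:circle}
We have $D_p(n,d)\ge c_pn^{1-1/p}$. For $n\ge4$ and $A\ne0$, the distortion of $\beta_A$ is at least $\sqrt{(n-1)/(8\pi)}$.
\end{proposition}

\begin{proof}
Since $D_p\ge1$, assume $n\ge4$. Take the vertices of a regular $(n-1)$-gon inscribed in the unit circle of the plane spanned by $e_1,e_2$. Add the point $0$ to obtain $\mu$, and the point $e_1/2$ to obtain $\nu$. Then $n^{1/p}W_p(\mu,\nu)\ge1/2$.

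Let $a\in\R^d$ have a component of length $\rho$ in that plane. Both added points lie in the polygon, and consecutive projected vertices are at most $2\pi\rho/(n-1)$ apart. So each sorted entry moves by at most this amount. All entries move in the same direction, by a total of at most $\rho/2$. Thus
\[
nW_p^p(\cR_a\mu,\cR_a\nu)\le\frac{\rho^p}{2}\Big(\frac{2\pi}{n-1}\Big)^{p-1}.
\]
The first claim follows from \eqref{eq:gauss}. For the second, take $p=2$, sum over the columns of $A$, and use $\sum_l\rho_l^2\le2\|A\|^2$.
\end{proof}

\paragraph{The checkerboard.}
For $p<2$, the two color classes of a high-dimensional checkerboard give a larger distortion. Every point must move, while in a typical direction the two projections almost cancel.

\begin{proposition}\label{prop:board}
We have $D_p(n,d)^p\ge c_{p,d}\,n^{1-1/d}(\log n)^{-(d+1)}$.
\end{proposition}

The proof, in Appendix \ref{app:board}, is a lattice point estimate in the spirit of \cite{bct}.

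\section{Conclusion}\label{sec:conclu}

We have determined the polynomial order of the loss caused by slicing $n$-point clouds. It is $n^{1/2}$ for $\SW_2$ and for the best sorting embeddings, and $n^{\max(1/p,1-1/p)}$ for $\SW_p$ in unrestricted dimension. Gaussian smoothing links the sorted projections to point counts in polytopes, and integrality turns those counts into a matching.

Two finer questions remain. We do not know whether the logarithmic and $n^{o(1)}$ factors can be removed. For $p<2$, our upper and lower exponents meet only as $d\to\infty$, so the exponent in a fixed dimension is not determined.

\begin{thebibliography}{99}\small
\bibitem{alon} N.~Alon and J.~Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
\bibitem{ast} L.~Ambrosio, F.~Stra and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields}, 2019.
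\bibitem{anthony} M.~Anthony and J.~Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Appl. Math.}, 1993.
\bibitem{balan} R.~Balan, N.~Haghani and M.~Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546, 2022.
\bibitem{beckchen} J.~Beck and W.~Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.
\bibitem{bonnotte} N.~Bonnotte. \emph{Unidimensional and Evolution Methods for Optimal Transportation}. PhD thesis, Universit\'e Paris-Sud, 2013.
\bibitem{bct} L.~Brandolini, L.~Colzani and G.~Travaglini. Average decay of Fourier transforms and integer points in polyhedra. \emph{Ark. Mat.}, 1997.
\bibitem{carlier} G.~Carlier, A.~Figalli, Q.~M\'erigot and Y.~Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.
\bibitem{carriere} M.~Carri\`ere, M.~Cuturi and S.~Oudot. Sliced Wasserstein kernel for persistence diagrams. \emph{ICML}, 2017.
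\bibitem{dereich} S.~Dereich, M.~Scheutzow and R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2013.
\bibitem{doss} N.~Doss, Y.~Wu, P.~Yang and H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 2023.
\bibitem{dymgortler} N.~Dym and S.~Gortler. Low-dimensional invariant embeddings for universal geometric learning. \emph{Found. Comput. Math.}, 2025.
\bibitem{dym} N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Freeman and R.~Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. Preprint, 2025.
\bibitem{goldberg} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem{matousek} J.~Matou\v sek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. \emph{Comment. Math. Univ. Carolin.}, 1990.
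\bibitem{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 2018.
\bibitem{rabin} J.~Rabin, G.~Peyr\'e, J.~Delon and M.~Bernot. Wasserstein barycenter and its application to texture mixing. \emph{SSVM}, 2011.
\bibitem{rabg} A.~Rakotomamonjy, M.~Z.~Alaya, M.~Berar and G.~Gasso. Statistical and topological properties of Gaussian smoothed sliced probability divergences. arXiv:2110.10524, 2021.
\end{thebibliography}

\appendix

\section{Standard results}

\paragraph{Local lemma \cite{alon}.}
Consider finitely many events, each mutually independent of all but at most $r$ of the others. If each has probability at most $1/(e(r+1))$, then with positive probability none occurs.

\paragraph{Sign patterns (Warren; see \cite{goldberg}).}
A family of $m\ge k$ polynomials of degree at most two on $\R^k$ realizes at most $(Cm/k)^k$ sign vectors in $\{-1,0,1\}^m$. The constant $C$ is absolute.

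\paragraph{Relative deviations (Vapnik; see \cite{anthony}).}
Suppose that a class $\mathcal S$ of sets cuts out at most $\Pi$ subsets from any $2L$ points. Let $\P_L$ be the empirical measure of $L$ independent samples from $\P$, and let $q>0$. With probability at least $1-4\Pi e^{-qL/16}$, every $S\in\mathcal S$ with $\P(S)\ge q$ satisfies $\P_L(S)\ge\P(S)/2$. We use this only for a semialgebraic class, where measurability is automatic.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:flux}}\label{app:flux}

Constants depend only on $d$ and $R$. Put $\theta_i=(\E_u\min\{1,\ell_i(u)\}^2)^{1/2}$, so that $\Theta(1)=\sum_i\theta_i$.

\medskip\noindent$\bullet$ \emph{One term for each point.}
For $t>0$ and $u\in\mathbb S^{d-1}$, define
\[
H_i(tu)=e^{-\sigma^2t^2/2}\times
\begin{cases}
\epsilon_i&\text{if }\ell_i(u)>\sigma,\\
1-e^{-\mathrm it\langle u,z_{i'}-z_i\rangle}&\text{if }\ell_i(u)\le\sigma\text{ and }\epsilon_i=1,\\
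0&\text{if }\ell_i(u)\le\sigma\text{ and }\epsilon_i=-1.
\end{cases}
\]
Partners have the same value of $\ell$. Grouping the terms of \eqref{eq:factor} in pairs therefore gives $\widehat{\omega_\sigma}(\xi)=\sum_ie^{-\mathrm i\langle\xi,z_i\rangle}H_i(\xi)$. So $\omega_\sigma=\sum_iU_i$, where
\[
U_i(x)=(2\pi)^{-d}\int e^{\mathrm i\langle\xi,x-z_i\rangle}H_i(\xi)\,d\xi .
\]
These functions are smooth and may be complex valued.

Fix $i$ and drop it from the notation. Let $V(x)=\langle x-z,\nabla U(x)\rangle$. In polar coordinates $\xi=tu$, the operator $\langle x-z,\nabla\rangle$ acts on the exponential as $t\partial_t$. Integrating by parts in $t$ shows that $V$ is given by the same formula as $U$, with $H$ replaced by $-(d\cdot H+t\partial_tH)$. No derivative in $u$ is taken.

In each of the three cases,
\[
|H(tu)|+|t\partial_tH(tu)|\le C\min\{1,\ell(u)/\sigma\}\,(1+\sigma t)^3e^{-\sigma^2t^2/2}.
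\]
Since $\sigma\le1$, every $\Phi\in\{U,V,\sigma\partial_1U,\dots,\sigma\partial_dU\}$ satisfies
\begin{equation}\label{eq:majorant}
|\widehat\Phi(tu)|\le C\sigma^{-1}\min\{1,\ell(u)\}\,e^{-\sigma^2t^2/4}.
\end{equation}
For $\sigma=1$, Plancherel's theorem gives $\|U\|_{L^2}\le C\theta$. Summing over $i$ proves the second assertion of the lemma.

\medskip\noindent$\bullet$ \emph{An $L^2$ bound on hyperplanes.}
For $h$ bounded and compactly supported on $\R^{d-1}$, put
\[
\cT_h\Phi(O,b)=\int h(y)\,\Phi(b+O(y,0))\,dy .
\]
The Fourier transform in $b$, evaluated at $O\zeta$ with $\zeta=(\zeta',\zeta_d)$, is $\widehat\Phi(O\zeta)\widehat h(-\zeta')$. For fixed $\zeta\ne0$, the direction of $O\zeta$ is uniform. Hence \eqref{eq:majorant} gives
\begin{equation}\label{eq:trace}
\|\cT_h\Phi\|_{L^2}^2\le C\sigma^{-2}\theta^2\int e^{-\sigma^2\zeta_d^2/2}\,|\widehat h(-\zeta')|^2\,d\zeta\le C\sigma^{-3}\theta^2\|h\|_{L^2}^2 .
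\end{equation}
Write $v=Oe_d$, and let $f_h=\sum_{k=1}^dv_k\cT_h(\partial_kU)$ be the flux weighted by $h$. Then
\begin{equation}\label{eq:fh}
\|f_h\|_{L^2}\le C\sigma^{-5/2}\theta\,\|h\|_{L^2}.
\end{equation}
By the triangle inequality over $i$, it remains to prove
\begin{equation}\label{eq:goal}
\|f_{\mathbf 1_E}\|_*\le C\sigma^{-2}\log(2/\sigma)\,\theta .
\end{equation}

\medskip\noindent$\bullet$ \emph{Splitting the face.}
Fix a smooth probability density $\chi$ supported in the unit ball of $\R^{d-1}$, and let $\chi_\delta$ be its rescaling to radius $\delta$. Let $\delta_0$ be the power of two in $(\sigma/2,\sigma]$. Write
\[
\mathbf 1_E=h_{\rm rem}+\sum_{\delta\in\{1,1/2,\dots,\delta_0\}}h_\delta,
\]
where $h_1=\mathbf 1_E*\chi_1$, $h_\delta=\mathbf 1_E*(\chi_\delta-\chi_{2\delta})$ for $\delta<1$, and $h_{\rm rem}=\mathbf 1_E-\mathbf 1_E*\chi_{\delta_0}$.

All these functions are bounded by $1$ and supported in $B_{R+1}$, and $|\nabla h_\delta|\le C/\delta$. For $\delta<1$, the function $h_\delta$ vanishes outside the $2\delta$-neighborhood of $\partial E$. By convexity, that neighborhood has measure at most $C\delta$. Likewise, $h_{\rm rem}$ vanishes outside the $\delta_0$-neighborhood of $\partial E$. Therefore
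\begin{equation}\label{eq:pieces}
\|h_\delta\|_{L^2}\le C\delta^{1/2},\qquad\|\nabla h_\delta\|_{L^2}\le C\delta^{-1/2},\qquad\|h_{\rm rem}\|_{L^2}\le C\sigma^{1/2}.
\end{equation}
By \eqref{eq:fh}, $\|f_{h_{\rm rem}}\|_*\le C\sigma^{-2}\theta$. There are $O(\log(2/\sigma))$ other pieces. So \eqref{eq:goal} follows if the same bound holds for each $h=h_\delta$.

\medskip\noindent$\bullet$ \emph{Localization near hyperplanes through $z$.}
Write $O^\top(b-z)=(w,r)$, with $w\in\R^{d-1}$ and $r=\langle v,b-z\rangle$. At the point $x=b+O(y,0)$,
\[
V(x)=r\,\langle v,\nabla U(x)\rangle+\big\langle w+y,\nabla_y[U(b+O(y,0))]\big\rangle .
\]
Multiply by $h(y)$ and integrate by parts in $y$. This gives
\[
r f_h=\cT_hV+\sum_{k<d}w_k\,\cT_{\partial_kh}U+\cT_{\operatorname{div}(yh)}U .
\]
Hence $|r|\,|f_h|\le(1+|b-z|)\,G$, where
\[
G=|\cT_hV|+\sum_{k<d}|\cT_{\partial_kh}U|+|\cT_{\operatorname{div}(yh)}U| .
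\]
By \eqref{eq:trace} and \eqref{eq:pieces}, $\|G\|_{L^2}\le C\sigma^{-3/2}\delta^{-1/2}\theta$.

Put $\alpha=\sigma/\delta$, and define
\[
\widetilde G=|f_h|+\frac G\alpha,\qquad\Lambda=\min\Big\{1,\frac{\alpha(1+|b-z|)}{|r|}\Big\}.
\]
Considering separately the cases $\Lambda=1$ and $\Lambda<1$ gives $|f_h|\le\Lambda\widetilde G$. Also, by \eqref{eq:fh},
\[
\|\widetilde G\|_{L^2}\le C\sigma^{-5/2}\delta^{1/2}\theta .
\]

The vector $v$ is uniform on the sphere, so $\P(|v_1|\le t)\le Ct$. It follows that $\E\min\{1,t/|v_1|\}^2\le Ct$ for all $t>0$. Thus, for every $c\in\Z^d$,
\[
\E_O\int_{c+[0,1]^d}\Lambda^2\,db\le C\alpha\int_{c+[0,1]^d}\Big(1+\frac1{|b-z|}\Big)db\le C\alpha ,
\]
where we used $d\ge2$. Apply the Cauchy--Schwarz inequality on each cube, then sum the squares:
\[
\|f_h\|_*\le C\alpha^{1/2}\|\widetilde G\|_{L^2}\le C\sigma^{-2}\theta .
\]
This proves \eqref{eq:goal} and the lemma.\qed

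\subsection{Proof of Proposition \ref{prop:partition}}\label{app:partition}

Constants depend only on $d$.

\medskip\noindent$\bullet$ \emph{Random cells.}
For $1\le k\le K$ and $c\in\Z^d$, choose independently a site $q_{k,c}$, uniform in $s_k(c+[0,1]^d)$. Let $T_{k,c}$ be its closed Voronoi cell among the sites of level $k$.

Every point of $\R^d$ is within $\sqrt d\,s_k$ of a site of level $k$. So $T_{k,c}$ lies within that distance of $q_{k,c}$, and has diameter at most $2\sqrt d\,s_k$. Two cells of level $k$ can touch only if their indices are at distance at most $3\sqrt d$. Hence $T_{k,c}$ is the intersection of the bisector half-spaces between $q_{k,c}$ and the sites with such indices.

Call $Q=T_{k,c}\cap T_{k+1,c'}$ a \emph{piece of level $k$} if $|c-2c'|\le6\sqrt d$. All other intersections between these two levels are empty. Each piece is determined by a fixed list of $m\le C$ sites, and each site appears in at most $C$ lists. Put $a_Q=\E|\omega(Q)|$.

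\medskip\noindent$\bullet$ \emph{Mean imbalances.}
We claim that, for $0<\tau\le1$,
\begin{equation}\label{eq:means}
\sum_{Q\text{ of level }k}a_Q^2\le C\big(\log^2(2/\tau)\,\Theta(s_k)+n\tau\big)^2 .
\end{equation}
After a dilation we may assume $s_k=1$. There are boundedly many offsets $c-2c'$, so we may fix one. Then $c$ determines the piece, which we denote by $Q_c$.

List the sites of $Q_c$ as $q=(q_1,\dots,q_m)$, with $q_1=q_{k,c}$ and in the same relative order for all $c$. For an arbitrary list $q$, let $Q(q)$ be the intersection of the corresponding bisector half-spaces, provided these are defined and their intersection lies within $\sqrt d$ of $q_1$. Otherwise let $Q(q)$ be empty. The map $q\mapsto Q(q)$ does not depend on $c$ and commutes with rigid motions. For the actual sites, $Q(q)=Q_c$ almost surely.

The actual list has density at most $1$, and all its entries lie within a distance $R=R(d)$ of $c$. Fix any $O$ and any $b\in c+[0,1]^d$. The substitution $q_j=b+Ow_j$ gives
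\[
a_{Q_c}\le\int_{(B_{R+\sqrt d})^m}\big|\omega(b+OQ(w))\big|\,dw .
\]
Average over $O$ and $b$, and apply Minkowski's inequality to the sum over $c$:
\[
\Big(\sum_ca_{Q_c}^2\Big)^{1/2}\le\int_{(B_{R+\sqrt d})^m}\big\|(O,b)\mapsto\omega(b+OQ(w))\big\|_*\,dw .
\]
Each $Q(w)$ is a convex polytope in $B_{R+2\sqrt d}$ with at most $m$ facets. Proposition \ref{prop:polytope} now gives \eqref{eq:means}.

\medskip\noindent$\bullet$ \emph{One good outcome.}
Only finitely many pieces can contain a point $z_i$. Each of them shares sites with at most $r=r(d)$ other pieces. Call $Q$ bad if $|\omega(Q)|>e(r+1)a_Q$. By Markov's inequality, this has probability at most $1/(e(r+1))$. By the local lemma, with positive probability no piece is bad. Almost surely no $z_i$ lies on the boundary of a cell. Fix an outcome with both properties, and let $\cP_k$ be the partition of $I$ induced by the cells of level $k$.

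Each $\omega(Q)$ is an integer. Summing over the pieces of level $k$, we obtain
\[
N(\cP_k,\cP_{k+1})=\sum_Q|\omega(Q)|\le\sum_Q\omega(Q)^2\le C\sum_Qa_Q^2\le C_0\log^4(2/\tau)\,\Theta(s_k)^2+C_0n^2\tau^2,
\]
with $C_0\ge1$. Choose $\tau=1/(n\sqrt{2C_0})$, so that the last term is $1/2$. If $x\ge0$ and an integer $N$ satisfies $N\le x+1/2$, then $N\le2x$. This proves the proposition.\qed

\subsection{Proof of Proposition \ref{prop:matching}}\label{app:matching}

Let $w=n^{1/p}W_p(\frac{\mu+\nu}2,\mu)$. By symmetry and the triangle inequality, it suffices to show that $w\le C_pK\lambda$.

\medskip\noindent$\bullet$ \emph{A dual potential.}
Let $I_+=\{j:\epsilon_j=1\}$. Then $w^p$ is the least cost of moving mass $1/2$ from each $i\in I$ so that each $j\in I_+$ receives mass $1$. Fix an optimal plan. By linear programming duality, there are numbers $(\varphi_i)_{i\in I}$ and $(\psi_j)_{j\in I_+}$ such that
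\[
\varphi_i-\psi_j\le|z_i-z_j|^p,\qquad w^p=\frac12\sum_{i\in I}\varphi_i-\sum_{j\in I_+}\psi_j ,
\]
with equality in the first relation on the support of the plan. Taking $i=j$ gives $\psi_j\ge\varphi_j$. Hence
\begin{equation}\label{eq:dual}
w^p\le\frac12\Big|\sum_{i\in I}\epsilon_i\varphi_i\Big| .
\end{equation}

For each $i$, let $j(i)$ be a nearest index among those receiving mass from $i$, and put $r_i=|z_i-z_{j(i)}|$. Then $\sum_ir_i^p\le2w^p$. For all $i,l\in I$,
\begin{equation}\label{eq:osc}
\varphi_l-\varphi_i\le|z_l-z_{j(i)}|^p-r_i^p\le p\,|z_l-z_i|\,(r_i+|z_l-z_i|)^{p-1}.
\end{equation}

\medskip\noindent$\bullet$ \emph{Telescoping.}
In each block $T$, choose as representative an index with the smallest $r_i$, and let $\varphi_T$ be its potential. Put $\Sigma_k=\sum_{T\in\cP_k}\omega(T)\varphi_T$. Then $\Sigma_0=\sum_i\epsilon_i\varphi_i$ and $\Sigma_K=0$. Moreover,
\[
\Sigma_{k-1}-\Sigma_k=\sum_{T\in\cP_{k-1},\;T'\in\cP_k}\omega(T\cap T')\,(\varphi_T-\varphi_{T'}).
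\]
Suppose $i\in T\cap T'$. The two representatives are at most $2\delta_k$ apart, and their values of $r$ are at most $r_i$. Applying \eqref{eq:osc} in both directions gives
\[
|\varphi_T-\varphi_{T'}|\le2p\,\delta_k(r_i+2\delta_k)^{p-1}.
\]

Select $|\omega(T\cap T')|$ distinct indices in each $T\cap T'$. Together they form a set $J\subset I$ with $|J|=N(\cP_{k-1},\cP_k)$, so $\delta_k|J|^{1/p}\le\lambda$. By the inequalities of H\"older and Minkowski,
\begin{align*}
|\Sigma_{k-1}-\Sigma_k|&\le2p\,\delta_k\sum_{i\in J}(r_i+2\delta_k)^{p-1}\\
&\le2p\,\delta_k|J|^{1/p}\big(2^{1/p}w+2\delta_k|J|^{1/p}\big)^{p-1}\le2p\lambda\,(2w+2\lambda)^{p-1}.
\end{align*}
Summing over $k$ and using \eqref{eq:dual} gives $w^p\le pK\lambda(2w+2\lambda)^{p-1}$. So either $w\le\lambda$ or $w\le p4^{p-1}K\lambda$.\qed

\subsection{Proof of Theorem \ref{thm:projections}}\label{app:projections}

Constants are absolute. By Theorem \ref{thm:free}, $1\le D\le Cn$. For $\mu\ne\nu$, put
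\[
h(a)=\frac{W_2^2(\cR_a\mu,\cR_a\nu)}{W_2^2(\mu,\nu)} .
\]

\medskip\noindent$\bullet$ \emph{A level set carrying the mean.}
By \eqref{eq:gauss}, $\E h(g)\ge D^{-2}$. Projecting an optimal matching shows that $h(g)$ is at most a convex combination of squared standard Gaussian variables. Jensen's inequality gives $\E e^{h(g)/4}\le\sqrt2$.

So, for a suitable $C$, the values of $h$ above $C\log n$ contribute at most $D^{-2}/4$ to the mean. The same is true of the values below $D^{-2}/4$. The remaining range is covered by $O(\log n)$ dyadic intervals. Hence there is a level $t\le C\log n$, depending on $\mu$ and $\nu$, with
\begin{equation}\label{eq:level}
t\,\P(h(g)\ge t)\ge\frac{c}{D^2\log n}.
\end{equation}
In particular, $\P(h(g)\ge t)\ge q$, where $q=c'D^{-2}(\log n)^{-2}$ does not depend on the pair.

\medskip\noindent$\bullet$ \emph{Uniform sampling.}
All these level sets belong to the class of sets
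\[
\{a\in\R^d:\ W_2^2(\cR_a\mu,\cR_a\nu)\ge r\}.
\]
This class has $k=2nd+1$ real parameters, namely the points and $r$. Fix $2L$ vectors $a$. The sorting orders for all of them are determined by the signs of at most $2Ln^2$ linear forms in the parameters. Once the orders are fixed, membership is determined by the signs of $2L$ quadratic polynomials. The bound on sign patterns shows that the class cuts out at most $(CLn/k)^{2k}$ subsets.

The assumption on $L$ gives $L\ge C'kq^{-1}\log(n/q)$, with $C'$ as large as we wish. Therefore $4(CLn/k)^{2k}e^{-qL/16}\le0.05$. By the relative deviation bound and \eqref{eq:level}, with probability at least $0.95$, all pairs $\mu\ne\nu$ satisfy
\[
\frac{|\beta_A(\mu)-\beta_A(\nu)|^2}{nW_2^2(\mu,\nu)}=\sum_{l=1}^Lh(a_l)\ge\frac{cL}{2D^2\log n}.
\]
Finally, the standard bound $\E\|A\|\le\sqrt L+\sqrt d\le2\sqrt L$ gives $\|A\|\le40\sqrt L$ with probability at least $0.95$. The two estimates together bound the distortion.\qed

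\subsection{Proof of Proposition \ref{prop:board}}\label{app:board}

Constants depend only on $d$ and $p$, and we may assume that $n$ is large. Let $m$ be the largest even integer with $m^d\le2n$. Put the points of $\{0,\dots,m-1\}^d$ with even coordinate sum in $\mu$, and the others in $\nu$. Complete both clouds to $n$ points with copies of the origin.

The indicator of the even points is $1$-Lipschitz on $\Z^d$, and nonzero lattice distances are at least $1$. Therefore
\[
nW_p^p(\mu,\nu)\ge nW_1(\mu,\nu)\ge m^d/2\ge cn .
\]

Pairing neighbors along $e_1$ moves each point by at most $1$. On the line, the sorted matching minimizes the largest displacement, so $\ell_i(u)\le1$. With $G_u(r)=\omega\{x:\langle u,x\rangle\le r\}$, it follows that
\[
nW_p^p(\cR_u\mu,\cR_u\nu)\le nW_1(\cR_u\mu,\cR_u\nu)=\|G_u\|_{L^1}.
\]
The function $G_u$ is supported in an interval of length at most $m\sqrt d$, and has total variation at most $2n$. Smoothing it with $\cN_{1/n}$ changes it by at most $2$ in $L^1$. By \eqref{eq:factor} and Fourier inversion,
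\[
\|G_u\|_{L^1}\le2+Cm\int_0^\infty|\widehat\omega(tu)|\,e^{-t^2/(2n^2)}\,\frac{dt}t .
\]
Since $|\widehat\omega(tu)|\le n\min\{t,2\}$, the ranges $t\le1/n$ and $t\ge n^2$ contribute at most $C$ to the integral. For the middle range, write $u=g/|g|$ and restrict to the event $1\le|g|\le2$, which is independent of $u$. This gives
\[
\E_u\int_{1/n}^{n^2}|\widehat\omega(tu)|\frac{dt}t\le C\int_{1/(2n)}^{n^2}\E_g|\widehat\omega(tg)|\,\frac{dt}t .
\]

Now $\widehat\omega(\xi)=\prod_{j=1}^d\sum_{k=0}^{m-1}(-1)^ke^{-\mathrm ik\xi_j}$. The $j$-th factor has modulus at most $\min\{m,1/|\cos(\xi_j/2)|\}$.

The law of $tg_1$ modulo $2\pi$ has density at most $2/\pi$ on $[\pi/2,3\pi/2]$, for every $t>0$. Indeed, the Gaussian density at each preimage is at most its average over the adjacent interval of length $\pi/2$ toward the origin, and these intervals are disjoint. So each factor has mean modulus at most $C\log m$. By independence of the coordinates, $\E_g|\widehat\omega(tg)|\le C(\log m)^d$.

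We conclude that $n\SW_p^p(\mu,\nu)\le Cn^{1/d}(\log n)^{d+1}$. Comparing with $nW_p^p(\mu,\nu)\ge cn$ proves the proposition.\qed

\end{document}
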